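# Deep Linear Networks Beyond the Edge of Stability Without Alignment: Hidden Conservation Laws, Self-Stabilization, and Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Beyond the edge of stability (EOS), gradient descent (GD) can have many Hessian eigenvalues above $2/\eta$ at once. For deep linear networks (DLNs), existing nonlinear analyses either freeze the singular vectors or allow only one such eigenvalue. In this work, we remove both restrictions near the balanced minima. First, at every depth, the residual and the balancing gap solve to leading order the Nahm–Schmid equations, an integrable system from gauge theory. The conservation law that breaks at EOS is thus replaced by a family of new approximate ones. Second, for depth at least four, we construct a Lyapunov function for any invertible target, with constants that do not depend on spectral gaps. If the learning rate exceeds the threshold by a factor $1+\epsilon$, then over order $\epsilon^{-2}$ steps every nearby trajectory has average loss $O(\epsilon)$, of which only $O(\epsilon^2)$ lies on weak features. With very small weight decay, this holds for all time. Third, at depth two the same statement is false. If the top singular value is repeated, a generic small perturbation of the usual balanced initialization makes GD diverge, however slightly the threshold is exceeded.

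## 1 Introduction

On a quadratic loss, GD with learning rate $\eta$ diverges once the sharpness, the largest Hessian eigenvalue, exceeds $2/\eta$. Neural networks usually do not. They oscillate at the edge of stability (Cohen et al., 2021), the oscillations push the sharpness back down (Damian et al., 2023), and the loss fluctuations lie in the leading features (Zhu et al., 2024). Typically, several eigenvalues reach the threshold together (Cohen et al., 2025).

Ghosh et al. (2025) proposed DLNs as a model of this behavior. In their picture, the top $p$ singular values follow two-period orbits, the learning rate determines $p$, and the balancing gap between layers decays. They attribute the sustained oscillations to the benign landscape. Their analysis takes place on the singular vector stationary (SVS) set, where the network splits into scalar problems, and they leave the motion of the singular vectors open.

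Later work settled the case of a single unstable eigenvalue, where nearby trajectories converge to a two-period orbit (MacDonald and Vidal, 2026). This covers only a window of learning rates that closes with the gap between the top two singular values. At depth two, alignment becomes unstable as soon as a second eigenvalue crosses (Hofmann, 2026). The main question is therefore open:

> *When many directions are unstable and the singular vectors are free to move, does GD still stabilize itself, and do its oscillations stay in the top features?*

We show that the answer depends on the depth. Our contributions are the following.

- **New Conservation Laws at EOS.** Off the SVS set, the balancing gap exchanges energy with the residual much faster than either is damped. The exchange has a Lax pair at every depth, so the spectrum of an explicit matrix pencil is approximately conserved (Theorem 1).

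- **Self-Stabilization in the Top Features for Depth at Least Four.** We prove a Lyapunov inequality with no assumption on alignment, periodicity, spectral gaps, or the number of unstable directions. It bounds the oscillations and confines them to singular values close to the largest (Theorem 2).

- **Divergence at Depth Two.** With a repeated top singular value, the rank-$p$ orbits are unstable and nearby trajectories escape to infinity, for every learning rate up to $12\%$ above the threshold (Theorem 3). A benign landscape alone does not produce sustained oscillations.

Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Notation and Problem Setup

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product on matrices and tuples of matrices, $\|\cdot\|$ for the spectral norm, and $[a,b]=ab-ba$. A prime denotes the value after one GD step. The positive constants $c$ and $C$ may change from line to line.

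**Deep Matrix Factorization Loss.** For $\Theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{d\times d}$ and $L\ge2$, let
$$f(\Theta)=\tfrac12|R|^2,\qquad R=W_{L:1}-M_\star,\qquad W_{j:i}=W_j\cdots W_i .$$
After orthogonal changes of basis and a rescaling of $\Theta$ and $\eta$, we may take $M_\star=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $1=\sigma_1\ge\dots\ge\sigma_d\ge0$.

**Balanced Minima.** A *hidden rotation* is a map $W_\ell\mapsto O_\ell W_\ell O_{\ell-1}^\top$ with $O_\ell$ orthogonal and $O_0=O_L=I$. The set $\mathcal B$ of balanced minima is the orbit of $(M_\star^{1/L},\dots,M_\star^{1/L})$ under these maps. For invertible $M_\star$, the nonzero Hessian eigenvalues on $\mathcal B$ are
$$\lambda_{ij}=\sum_{\ell=1}^L\sigma_i^{2(L-\ell)/L}\sigma_j^{2(\ell-1)/L},\qquad 1\le i,j\le d, \tag{1}$$
as in Lemma 1 of Ghosh et al. (2025). The sharpness is $\lambda_{11}=L$.

**Optimization.** We study
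$$\Theta(t+1)=\Theta(t)-\eta\nabla f(\Theta(t)),\qquad \eta=\tfrac2L(1+\epsilon).$$
Thus $\epsilon>0$ is the regime beyond EOS. If the singular values are clustered, up to $d^2$ of the eigenvalues (1) exceed $2/\eta$, even for small $\epsilon$.

## 3 Deep Matrix Factorization Without Alignment

### 3.1 Analytical Tools

Fix an invertible reference target $M_0$, normalized as above, whose top singular value has multiplicity $p$. Put $D=M_0^{1/L}$. For a $d\times d$ matrix $a$, let $\bar a$ be its leading $p\times p$ block, padded with zeros when needed. Let $a^\circ$ be the part of $a$ in which exactly one index is at most $p$.

#### 3.1.1 Coupling of the Residual and the Balancing Gap

Gradient flow conserves the balancing gaps $B_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$ (Du et al., 2018). At step $t$, we track the residual with its alternating sign removed, together with one weighted sum of the gaps:
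$$Z_t=(-1)^t\bar R,\qquad H_t=\frac1L\sum_{\ell=1}^{L-1}\ell(L-\ell)\,\overline{W_{\ell:1}^\top B_\ell W_{\ell:1}} .$$
We will compare them with solutions of
$$\dot Z=[H,Z],\qquad \dot H=2\kappa^2[Z^\top,Z],\qquad \kappa^2=\tfrac13(1-L^{-2}), \tag{2}$$
where $H$ is symmetric. The skew-Hermitian matrices $T_1=iH$, $T_2=\kappa(Z-Z^\top)$ and $T_3=i\kappa(Z+Z^\top)$ satisfy
$$\dot T_1=-[T_2,T_3],\qquad \dot T_2=[T_3,T_1],\qquad \dot T_3=[T_1,T_2].$$
These are the Nahm–Schmid equations (Bielawski et al., 2018). Their known Lax pair takes the following form.

**Proposition 1 (Lax Pair).** *For every $\zeta\in\mathbb C\setminus\{0\}$, the flow (2) preserves the spectrum of*
$$T(\zeta)=H+\kappa(\zeta Z+\zeta^{-1}Z^\top).$$

#### 3.1.2 A Descent–Ascent Normal Form

The system (2) is conservative, so stability is decided at the next order. We use variables $x=(z,y,s)$, where:

- $z\in\mathbb R^{p\times p}$ is the oscillating part of the residual;
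- $y=(y_1,\dots,y_{L-1})$, a tuple of symmetric $d\times d$ matrices, is the position along the minima;
- $s\in\mathbb R^{d\times d}$, with $\bar s=0$, is the damped part of the residual.

With $y_0=y_L=0$, set
$$m_\ell=y_\ell D-Dy_{\ell-1},\quad Y=\sum_\ell\bar y_\ell,\quad G=[z^\top,z],\quad v_\ell=z\bar y_{\ell-1}-\bar y_\ell z,\quad \nu_\ell=\ell-\tfrac{L+1}2 .$$
The map $y\mapsto m$ is injective, and we use the two interchangeably. Write $z=S+A$ with $S$ symmetric and $A$ skew, and let
$$a_1=\operatorname{tr}S^4,\qquad a_2=\operatorname{tr}A^4,\qquad a_3=|SA|^2,\qquad a_4=\operatorname{tr}(SASA).$$

**Proposition 2 (Normal Form).** *Let $M_\star=M_0$ and $\epsilon=0$. Near $\mathcal B$, the weights modulo hidden rotations have analytic coordinates $x$ such that $\mathcal B=\{x=0\}$, $\{R=0\}=\{z=0,\ s=0\}$, $R=Lz+s+O(|x|^2)$, and*
$$(z',y')=\Gamma\Phi(z,y)+O(|s||x|+|x|^4),\qquad s'=\Lambda s+O(|s||x|+|x|^4). \tag{3}$$
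*Here $\Gamma(z,y)=(-z,y)$, $\Lambda$ is a strict linear contraction, and $\Phi$ is the time-one map of*
$$\dot z=\tfrac1L\nabla_z\Psi,\qquad \dot m=-\nabla_m\Psi,\qquad \Psi=\Psi_{21}+\Psi_{40}+\Psi_{22}+\Psi_{22}^\circ. \tag{4}$$
*The subscripts give the degrees in $z$ and $y$, and*
$$\begin{aligned}
\Psi_{21}&=2\langle G,Y\rangle,\\
\Psi_{40}&=-\tfrac{L(L-1)}3\big[(5L-4)a_1+(L-2)a_2+4(L-2)a_3-2(L+1)a_4\big],\\
\Psi_{22}&=2\sum_\ell|v_\ell|^2-\tfrac4L|[z,Y]|^2+\sum_\ell\nu_\ell\langle G,\bar m_\ell^2\rangle,\\
\Psi_{22}^\circ&\ge4\sum_\ell|y_\ell^\circ z|^2+\langle G,N(y^\circ)\rangle,
\end{aligned}$$
*where $N$ is a quadratic matrix polynomial.*

### 3.2 Main Results

Our first result describes the motion of the singular vectors when the top $p$ singular values are close. Write $T_t(\zeta)$ for the pencil built from $(Z_t,H_t)$.

**Theorem 1 (Integrable Dynamics at EOS).** *Fix $L\ge2$ and $M_0$. There are $c,C>0$ with the following property. Suppose that*
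$$0<\delta\le c,\qquad |M_\star-M_0|\le\delta^2,\qquad |\epsilon|\le\delta^2,\qquad \operatorname{dist}(\Theta(0),\mathcal B)\le\delta.$$
*Let $(Z(t),H(t))$ solve (2) from $(Z_0,H_0)$. Then for all $t\le c\delta^{-2}$:*

*(a) $\operatorname{dist}(\Theta(t),\mathcal B)\le C\delta$;*

*(b) $|Z_t-Z(t)|+|H_t-H(t)|\le C\delta^2e^{C\delta t}$;*

*(c) $|\operatorname{tr}T_t(\zeta)^k-\operatorname{tr}T_0(\zeta)^k|\le C\delta^k(\delta+\delta^2t)$ for $|\zeta|=1$ and $1\le k\le p$.*

Solutions of (2) of size $\delta$ move on the time scale $\delta^{-1}$. Part (b) identifies GD on that scale. Part (c) says that the invariants need the much longer time $\delta^{-2}$ to change. On the SVS set, $Z$ and $H$ are simultaneously diagonal and (2) is at rest, which is why aligned analyses do not see this motion.

Off that set, the balancing gap need not be monotone. Take $p=2$ and
$$Z=a\begin{pmatrix}0&e^{q}\\ e^{-q}&0\end{pmatrix},\qquad H=\tfrac12\dot q\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
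Then (2) becomes $\ddot q=-8\kappa^2a^2\sinh2q$. Layers that start exactly balanced develop a gap of the same order as the residual, return to balance, and repeat. For larger $p$, weighted cyclic shifts $Z$ with diagonal $H$ give the periodic Toda lattice (Flaschka, 1974).

We next show that in deep enough networks the higher-order terms damp all of these motions. To measure where the residual lies, define
$$w(\Theta)=\sum_{i,j}(2-\sigma_i-\sigma_j)R_{ij}^2 .$$
This weights each entry by its distance from the top of the spectrum.

**Theorem 2 (Self-Stabilization in the Top Features).** *Fix $L\ge4$, $d\ge1$ and $\underline\sigma>0$. There are $c,C>0$, depending only on these, such that the following hold for every target with $\sigma_d\ge\underline\sigma$ and every $0\le\epsilon\le c$.*

*(a) There is a smooth function $E$ near $\mathcal B$, with $c\operatorname{dist}(\cdot,\mathcal B)^2\le E\le C\operatorname{dist}(\cdot,\mathcal B)^2$, such that whenever $\operatorname{dist}(\Theta,\mathcal B)\le c$,*
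$$E(\Theta')\le E(\Theta)+C\epsilon f(\Theta)-c\big(f(\Theta)^2+w(\Theta)\big). \tag{5}$$

*(b) Let $\delta=\operatorname{dist}(\Theta(0),\mathcal B)\le c$. For every $T\ge1$ with $\epsilon^2T\le c$, we have $\operatorname{dist}(\Theta(T),\mathcal B)^2\le C(\delta^2+\epsilon^2T)$ and*
$$\frac1T\sum_{t<T}\Big(f(\Theta(t))^2+w(\Theta(t))\Big)\le C\Big(\epsilon^2+\frac{\delta^2}T\Big). \tag{6}$$

*(c) Add weight decay, so that $\Theta'=(1-\omega)\Theta-\eta\nabla f(\Theta)$ with $C\epsilon^2\le\omega\le\epsilon^{3/2}$. Then for $\delta\le c$ the iterates remain bounded, and (6) holds for all $T\ge1$.*

For $T$ of order $\epsilon^{-2}$, the average loss is $O(\epsilon)$. This order is attained by the two-period orbits of MacDonald and Vidal (2026). The entries with $2-\sigma_i-\sigma_j\ge g$ carry an average loss of at most $C\epsilon^2/g$. Hence a loss of order $\epsilon$ can only be sustained by singular values within $O(\epsilon)$ of the largest.

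Up to a constant factor, this is the oscillation subspace of Ghosh et al. (2025). It now applies to every nearby trajectory, whether periodic or chaotic. At $\epsilon=0$, the bound holds for all time and the loss tends to zero. The weight decay in (c) is negligible compared with the growth rate $2\epsilon$ of the instability.

Finally, some assumption on the depth is necessary. In the next result the target may be singular.

**Theorem 3 (Divergence at Depth Two).** *Let $L=2$, let $\sigma_1=\dots=\sigma_p=1$ with $p\ge2$, and let $0<\epsilon\le0.12$.*

*(a) Start from $W_1=W_2=M_\star^{1/2}+\delta(e_1e_2^\top-e_2e_1^\top)$ with $0<\delta\le\sqrt\epsilon$. Then $f(\Theta(t))\to\infty$. The loss exceeds $1$ within $C\epsilon^{-3/2}\log(1/\delta)$ steps, where $C$ is absolute.*

*(b) Suppose also that $\eta\sigma_j<1$ for all $j>p$. For almost every $\alpha\in(0,\frac12)$, the following holds. If the leading $p\times p$ block of $\Xi_1+\Xi_2$ is not symmetric, then GD from $W_\ell=\alpha I+\delta\Xi_\ell$ satisfies $f(\Theta(t))\to\infty$ for all sufficiently small $\delta>0$.*

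*(c) Each of these divergences persists under sufficiently small changes of the initialization, the learning rate and the target.*

Part (b) uses the balanced initialization and the rank-$p$ learning rate window of Ghosh et al. (2025). Without the perturbation, GD converges to their two-period orbit. With a Gaussian perturbation, it diverges with probability tending to one as $\delta\to0$. Part (a) with $\delta=\sqrt\epsilon$ shows that Theorem 2(b) is false at depth two.

Repeated singular values occur for orthogonal targets and for class-balanced one-hot labels. By (c), divergence also occurs for nearby targets with distinct singular values. The cause is visible in $\Psi_{40}$. A skew residual, which rotates the singular vectors, is damped by the term $(L-2)a_2$, and this term vanishes at depth two.

## 4 Conclusion and Limitations

We analyzed DLNs beyond EOS with moving singular vectors and arbitrarily many unstable directions. The fast dynamics are integrable at every depth. For $L\ge4$, the slow dynamics keep the oscillations small and within the top features. For $L=2$, they can drive the loss to infinity.

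Our results leave depth three undecided, because the key inequality (10) fails there. For plain GD with $\epsilon>0$, Theorem 2 covers order $\epsilon^{-2}$ steps, and we do not exclude a slower drift along the minima. Theorems 1 and 2 are local, they assume square layers and an invertible target, and their constants depend on the dimension. Theorem 3(c) does not quantify how large a spectral gap is needed to prevent divergence.

# Appendix

## A Discussion on Related Work

**Matrix Factorization Beyond EOS.** Balancing by large steps was studied by Wang et al. (2022), Kreisler et al. (2023), and Chen and Bruna (2023). Moon (2026) proves convergence to two-period orbits in rank-one problems. The closest result to Theorem 2 is that of MacDonald and Vidal (2026), which extends MacDonald et al. (2025). They require a simple top singular value, and in that case they obtain the stronger conclusion of convergence to a two-period orbit. The closest result to Theorem 3 is Proposition 16 of Hofmann (2026). At depth two, with one oscillating mode and one converged mode, it shows that alignment loses stability at $\eta(\sigma_1+\sigma_2)=2$. Hofmann's simulations beyond that point remain bounded.

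**Several Eigenvalues at the Edge.** The feedback between oscillation and sharpness is the self-stabilization mechanism of Damian et al. (2023). Cohen et al. (2025) model its time average for several eigenvalues, and Berthier (2026) derives a fast system for the fluctuations. Splitting the iterate into a center and an oscillation also underlies the work of Litman (2026) and Regis and Chewi (2026). To our knowledge, the link between GD and the Nahm–Schmid equations is new.

**Techniques.** Approximating a map by a reflection composed with a flow is standard in bifurcation theory (Kuznetsov, 2004). The squared-gradient term in (7) below is an indefinite version of the one in backward error analysis (Barrett and Dherin, 2021).

## B Deferred Proofs

### B.1 Proofs for the Normal Form

#### B.1.1 Supporting Constructions

**Invariant coordinates.** Let $P_\ell=W_{\ell:1}^\top W_{\ell:1}$ with $P_0=I$, let $Q_\ell=M_\star^{-\ell/L}P_\ell M_\star^{-\ell/L}$, and define
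$$\pi(\Theta)=(R,\ Q_1-I,\ \dots,\ Q_{L-1}-I).$$
By polar decomposition, $\pi$ is a submersion near $\mathcal B$ whose fibers are the orbits of the hidden rotations. In particular, $|\pi|\asymp\operatorname{dist}(\cdot,\mathcal B)$. A GD step gives
$$W_{\ell:1}'=W_{\ell:1}F_\ell\cdots F_1,\qquad F_\ell=I-\eta P_\ell^{-1}(M_\star+R)^\top RP_{\ell-1}.$$
So GD induces a rational map in the coordinates $\pi$, which fixes every point with $R=0$.

**Word series.** Write $M_\star^{1/L}=D+\Delta$, and split all matrices into blocks according to the distinct diagonal values of $D$. We use the following terms.

- A *letter* is a block of a matrix variable, a diagonal block of $\Delta$, or a transpose of these.
- A *word* is a product of letters whose adjacent block indices match.
- A *word series* is a sum of words with real coefficients that grow at most exponentially in the length.
- A *trace series* is the trace of a word series whose words begin and end at the same block index.

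Word series are closed under products and substitution, and under inversion of a map tangent to the identity, by the usual majorant argument. Since $D$ is scalar on each block, Neumann series show that the map induced by GD is a word series in $(\pi,\Delta)$. Whenever the words of a given multidegree sum to the zero function, we discard them.

The proof below also shows that $\pi$ is a word polynomial in $x$, and that $N$ is a word polynomial.

#### B.1.2 Proof of Proposition 2

**Step 1: Linear part.** Let $J$ be the derivative of $W_{L:1}$ at $\Theta_0=(D,\dots,D)$. The Hessian is $J^\top J$, and $JJ^\top$ multiplies the entry $(i,j)$ by $\lambda_{ij}\in(0,L]$. The value $L$ occurs exactly when $i,j\le p$. The linearized step therefore has three orthogonal invariant subspaces.

- On tuples $(z,\dots,z)$ it is $-I$. The squared norm of such a tuple is $L|z|^2$.
- On $\ker J$ it is $I$. This space consists of the tuples $m_\ell=y_\ell D-Dy_{\ell-1}$ with arbitrary matrices $y_\ell$.
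- On the vectors $J^\top(JJ^\top)^{-1}s$ it is a symmetric strict contraction $\Lambda$, which multiplies $s_{ij}$ by $1-\eta\lambda_{ij}$.

Within $\ker J$, the skew $y$ are tangent to $\mathcal B$. Their orthogonal complement consists of the symmetric $y$, which we call the *slice*. In Steps 2 and 3, $\xi=(z,m)$ ranges over the first two subspaces in full.

**Step 2: The potential.** Let $U_k$ and $\phi_k$ be the parts of degree $k$ of $\eta f$ and $W_{L:1}$ at $\Theta_0$. Let $a(\xi)$ be the component of $\nabla U_3(\xi)$ in the third subspace. Superscripts $\pm$ denote even and odd parts under $\Gamma$. For a vector field $g$ on $\xi$-space, this means $g^\pm=\frac12(g\pm\Gamma g\circ\Gamma)$.

Since $I\pm\Lambda$ are invertible, there is a graph $\varsigma=\varsigma_2+\varsigma_3$ over $\xi$-space that is invariant through order three. The equation $\varsigma_2\circ\Gamma=\Lambda\varsigma_2-a$ gives
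$$\varsigma_2=-(I-\Lambda)^{-1}a^++(I+\Lambda)^{-1}a^- .$$
On this graph, $\Gamma\xi'=\xi+g_2+g_3+O(|\xi|^4)$, where
$$g_2=-\Gamma\nabla_\xi U_3,\qquad g_3=-\Gamma\big(\nabla_\xi U_4+(\partial a)^\top\varsigma_2\big)$$
and $\partial$ denotes the Jacobian.

We conjugate by $h=\mathrm{id}+h_2+h_3$, with $h_2,h_3$ odd, to $\Gamma$ composed with the time-one map of an even field $V_2+V_3$. Comparing degrees two and three gives
$$V_2=g_2^+,\qquad h_2=-\tfrac12g_2^-,\qquad V_3=\big(g_3-\tfrac12(\partial g_2)g_2\big)^+ .$$
The odd equation of degree three determines $h_3$. Since $\Lambda$ is symmetric, $V_2+V_3=-\Gamma\nabla_\xi\Psi$ with
$$\Psi=\Big(U_3+U_4+\tfrac12\langle a,\varsigma_2\rangle+\tfrac14\langle\nabla_\xi U_3,\Gamma\nabla_\xi U_3\rangle\Big)^+ . \tag{7}$$
On $\xi$-space we have $\phi_1=Lz$, so
$$U_3=2\langle z,\phi_2\rangle,\qquad U_4=\tfrac1L|\phi_2|^2+2\langle z,\phi_3\rangle .$$
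At $z=0$ we have $\nabla U_3=\eta J^\top\phi_2$, and the last two terms of (7) sum to $-\frac1L|\phi_2|^2$. Hence $\Psi(0,m)=0$. The remaining terms have degrees $(2,1)$, $(4,0)$ and $(2,2)$.

**Step 3: Removing the hidden rotations.** The leading block of the part of $\phi_2$ that is bilinear in $(z,m)$ is
$$\sum_{j>k}(z\bar m_k+\bar m_jz)=[z,Y].$$
Thus $\Psi_{21}=2\langle G,Y\rangle$. Put $\tau=\sum_\ell\nu_\ell^2=L(L^2-1)/12$. On the slice, $V_2$ is
$$\dot z=\tfrac4L[z,Y],\qquad \dot m_\ell=2\nu_\ell G,\qquad\text{so that}\quad \dot y_\ell=-\ell(L-\ell)G,\quad \dot Y=-2\tau G. \tag{8}$$
This field is tangent to the slice. The normal part of $V_3$ is cubic and is annihilated by the derivative of $\pi$ at $\Theta_0$. After applying $\pi$, we may therefore restrict $\Psi$ to the slice with an error $O(|\xi|^4)$.

For $\xi$ on the slice, let $k(x)$ be the cubic Taylor polynomial of
$$\pi\big(\Theta_0+h(\xi)+\varsigma(h(\xi))+J^\top(JJ^\top)^{-1}s\big).$$
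Its linear part is $R=Lz+s$ and $Q_\ell-I=2y_\ell+(\text{terms linear in }z,s)$, which is invertible. Defining $x$ by $\pi=k(x)$ gives (3). Every operation above preserves word polynomials, so $k$ is one, and $\Psi$ is a trace polynomial.

By (3), the point $(0,y,0)$ is fixed up to $O(|y|^4)$. Since $|R'-R|\ge c|R|$ near $\mathcal B$, its residual is $O(|y|^4)$. That residual is a cubic polynomial in $y$, so it vanishes. Hence $\{R=0\}=\{z=0,\ s=0\}$ locally, and $|R|\asymp|z|+|s|$.

In a trace word of degree $(2,2)$, the two $y$-letters either both belong to $\bar y$ or both belong to $y^\circ$. This defines the splitting $\Psi_{22}+\Psi^\circ_{22}$.

**Step 4: The leading block.** Let $y=\bar y$ be symmetric. All gradients then lie in the leading block, so $a=0$. In this block, $W_\ell=I+z+m_\ell$ and
$$\phi_2=\tbinom L2z^2+[z,Y]+q,\qquad q=\sum_{j>k}m_jm_k,\qquad q+q^\top=-\sum_\ell m_\ell^2 .$$
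Put $b=z^2+zz^\top+z^\top z$, and note that $\sum_\ell v_\ell=[z,Y]$. Taking the $m$-gradient among all tuples with zero sum,
$$\nabla_zU_3=L(L-1)b+4[z,Y]+2q,\qquad (\nabla_mU_3)_\ell=-2\nu_\ell G+2v_\ell-\tfrac2L[z,Y].$$
The last term of (7) is $\frac14|\nabla_mU_3|^2-\frac1{4L}|\nabla_zU_3|^2$. Therefore
$$\Psi_{40}=\tfrac{L(L-1)^2}4\big(|z^2|^2-|b|^2\big)+2\tbinom L3\langle z,z^3\rangle+\tau|G|^2 .$$
The stated formula follows from the identities
$$|z^2|^2=a_1+a_2-2a_4,\qquad |b|^2=9a_1+a_2+8a_3-2a_4,$$
$$\langle z,z^3\rangle=a_1-a_2,\qquad |G|^2=8(a_3+a_4).$$

Let $\psi$ be the part of $\phi_3$ that is linear in $z$. The terms of degree $(2,2)$ in (7) are
$$\Psi_{22}=2\langle z,\psi\rangle+(L-1)\langle z^2-b,q\rangle-\tfrac4L|[z,Y]|^2+\sum_\ell|v_\ell|^2 .$$
Sorting $\psi$ by the layer $\ell$ that contributes $z$ gives
$$2\langle z,\psi\rangle=\sum_\ell\Big(|v_\ell|^2-\sum_{j>\ell}|m_jz|^2-\sum_{j<\ell}|zm_j|^2\Big).$$
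Also, $\langle z^2-b,q\rangle=\frac12\sum_j(|m_jz|^2+|zm_j|^2)$. The terms in $m_j$ add up to $\sum_j\nu_j(|zm_j|^2-|m_jz|^2)=\sum_j\nu_j\langle G,m_j^2\rangle$, as claimed.

**Step 5: The mixed block.** Write $\Psi_{22}^\circ=\frac L2\langle z,\mathcal Hz\rangle$ with $\mathcal H$ symmetric. Consider the minimum $x=(0,ry^\circ,0)$ for small $r>0$. There the residual linearizes as $R'=(I-\eta K)R$, where $K$ is the Gram operator of the derivative of $W_{L:1}$. It is symmetric, and $\eta K-2I\preceq CrI$.

Differentiate (3) at this point in the direction $z$. The corresponding residual is $Lu$, where $u=z+e$ and $e=O(r)$, and it satisfies $(\eta K-2I)u=r^2\mathcal Hz+O(r^3)$. Hence
$$\begin{aligned}\langle z,(\eta K-2I)z\rangle&=\langle u-2e,(\eta K-2I)u\rangle+\langle e,(\eta K-2I)e\rangle\\ &\le r^2\langle z,\mathcal Hz\rangle+O(r^3).\end{aligned}$$
On the other hand, $Q_0=Q_L=I$ and $Q_\ell=I+2ry^\circ_\ell+r^2N_\ell(y^\circ)+O(r^3)$ for quadratic word polynomials $N_\ell$. Since $Dz=zD=z$,
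$$\begin{aligned}\langle z,Kz\rangle&=\sum_{\ell=1}^L\operatorname{tr}(z^\top Q_\ell^{-1}zQ_{\ell-1})\\ &=L|z|^2+r^2\sum_\ell\big(4|y_\ell^\circ z|^2+\langle G,N_\ell\rangle\big)+O(r^3).\end{aligned}$$
Comparing the two displays proves the bound on $\Psi_{22}^\circ$, with $N=\sum_\ell N_\ell$. ∎

For $(M_\star,\epsilon)$ near $(M_0,0)$, we define $x$ by the same formula $\pi=k(x)$. Then $x=0$ is still $\mathcal B$, the minima are still $\{z=0,\ s=0\}$, and (3) changes by $O((|\Delta|+|\epsilon|)|x|)$.

### B.2 Proofs for the Conservation Laws

#### B.2.1 Proof of Proposition 1

Let $X=\kappa(\zeta Z-\zeta^{-1}Z^\top)$. Since $\dot Z^\top=-[H,Z^\top]$, we have
$$\dot T=2\kappa^2[Z^\top,Z]+[H,X]=[T,X].$$
So $T$ evolves by conjugation. ∎

#### B.2.2 Proof of Theorem 1

Let $E_2=L|z|^2+2|m|^2$. By Euler's identity, along (4),
$$\text{a term $\Psi_{ij}$ of degree $(i,j)$ contributes $(2i-4j)\Psi_{ij}$ to $\dot E_2$.} \tag{9}$$
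In particular, the flow (8) conserves $E_2$.

Suppose that $|x|\le C_0\delta$ up to time $t$. By (3), $|s_t|=O(\delta\theta^t+\delta^3)$ for some $\theta<1$. So $\hat\xi_t=\Gamma^t(z_t,y_t)$ follows the time-one map of (8), with an error $O(\delta^2\theta^t+\delta^3)$ at step $t$. It follows that any homogeneous polynomial of degree $k$ conserved by (8) changes along $\hat\xi_t$ by $O(\delta^k(\delta+\delta^2t))$.

Apply this to $E_2$. Choosing $C_0$ large and then $c$ small closes the induction for $t\le c\delta^{-2}$, which proves (a). The time-one map of (8) is $(1+C\delta)$-Lipschitz in this region. Hence $\hat\xi_t$ is within $C\delta^2e^{C\delta t}$ of the solution of (8).

To first order, the leading block of $W_{\ell:1}^\top B_\ell W_{\ell:1}$ is $2(\bar m_{\ell+1}-\bar m_\ell)$. Summation by parts gives
$$H_t=\tfrac4L\sum_\ell\nu_\ell\bar m_\ell+O(\delta^2)=-\tfrac4LY+O(\delta^2).$$
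Also, $Z_t=(-1)^tLz_t+O(\delta^2)$. The substitution $Z=Lz$, $H=-4Y/L$ turns (8) into (2), because $8\tau/L^3=2\kappa^2$. This proves (b), and (c) follows from Proposition 1. ∎

### B.3 Proofs for Self-Stabilization

#### B.3.1 Supporting Lemmas

Put
$$\mathcal D_0=|z|^4+\sum_\ell\big(|y_\ell z|^2+|zy_\ell|^2\big).$$

**Lemma 1 (Dissipation).** *For $L\ge4$, there is a cubic trace polynomial $E_3(z,y)$, even in $z$, such that the derivative of $E_2+E_3$ along (4) starts in degree four, and its quartic part is at most $-c\mathcal D_0$.*

*Proof.* Call a quartic *null* if it is the derivative along (8) of a cubic trace polynomial in $y$. Null terms can be cancelled by the choice of $E_3$. The expressions
$$\sum_\ell\nu_\ell\langle G,\bar m_\ell^2\rangle,\qquad \langle G,\bar y_\ell^2\rangle,\qquad \langle G,\tilde N(y^\circ)\rangle$$
are null for every quadratic word polynomial $\tilde N$. Up to nonzero factors, they are the derivatives of $\sum_\ell\operatorname{tr}\bar m_\ell^3$, $\operatorname{tr}\bar y_\ell^3$ and $\langle Y,\tilde N\rangle$. In particular, $|z\bar y_\ell|^2-|\bar y_\ell z|^2$ and $|zy^\circ_\ell|^2-|y^\circ_\ell z|^2$ are null.

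Along (8), $\dot\Psi_{21}=\frac{16}L|[z,Y]|^2-4\tau|G|^2$. By (9), the derivative of $E_2-\frac34\Psi_{21}$ along (4) starts with the quartic
$$8\Psi_{40}-4\Psi_{22}-4\Psi^\circ_{22}-\tfrac{12}L|[z,Y]|^2+3\tau|G|^2 .$$
We have $|[z,Y]|^2\le L\sum_\ell|v_\ell|^2$. So, up to null terms, this quartic is at most
$$8\Psi_{40}+3\tau|G|^2-4\sum_\ell|v_\ell|^2-8\sum_\ell\big(|y^\circ_\ell z|^2+|zy^\circ_\ell|^2\big).$$

Cauchy–Schwarz gives $a_4\le a_3\le\sqrt{a_1a_2}$. Hence, for $L\ge4$,
$$\begin{aligned}-\frac{3\,(8\Psi_{40}+3\tau|G|^2)}{8L(L-1)}&\ge(5L-4)a_1+(L-2)a_2+\frac{L-23}2a_3\\ &\ge16a_1+2a_2-\frac{19}2\sqrt{a_1a_2}\ \ge\ c|z|^4,\end{aligned} \tag{10}$$
because $19/2<2\sqrt{32}$.

Finally, $|v_\ell|^2\ge\frac12|\bar y_\ell z|^2-|z\bar y_{\ell-1}|^2$. Summing with weights $4^{1-\ell}$ gives
$$\sum_\ell|v_\ell|^2\ge\sum_\ell4^{-\ell}\big(2|\bar y_\ell z|^2-|z\bar y_\ell|^2\big).$$
Up to null terms, the right side equals $\frac12\sum_\ell4^{-\ell}(|\bar y_\ell z|^2+|z\bar y_\ell|^2)$. ∎

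The quantity $\mathcal D_0$ does not control $|z|^2|y|^2$, since $z$ and $y$ may act on different features. An ordinary Taylor bound on the remainder is therefore not enough, and we use the word structure instead.

Give the letters of $z$ and $y$ *weight* one, and those of $s$ and $\Delta$ weight two. Call the letters of $z$ and $s$ *active*. Let $\beta=\mathrm{diag}(|\Delta_{ii}|^{1/2})$ and
$$\mathcal D=\mathcal D_0+|s|^2+|\beta z|^2+|z\beta|^2 .$$

**Lemma 2 (Remainders).** *Suppose that every word of a trace series has weight at least five and at least two active letters. Then the series is $O(r\mathcal D)$ for small $r=|x|+|\beta|$.*

*Proof.* Factor each letter of $\Delta$ into two letters of weight one, each equal to a block of $\beta$ up to the signs of its entries. The product of a $z$-letter with an adjacent letter of weight one has norm at most $\mathcal D^{1/2}$. Consider a cyclic word of length $n$.

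- If it has at least two $s$-letters, then $n\ge3$, and its trace is bounded by $\mathcal Dr^{n-2}$.
- If it has exactly one, then $n\ge4$, and some $z$-letter has a neighbor of weight one. The trace is bounded by $\mathcal Dr^{n-3}$.
- If it has none, then $n\ge5$, and two $z$-letters lie in disjoint adjacent pairs. The trace is bounded by $\mathcal Dr^{n-4}$.

The number of words and their coefficients grow at most exponentially in $n$, so the sum is $O(r\mathcal D)$. ∎

#### B.3.2 Proof of Theorem 2

The normalized targets with $\sigma_d\ge\underline\sigma$ form a compact set. It suffices to prove the theorem with uniform constants for $M_\star$ near each $M_0$ in this set. Since $\sigma_1=1$, we have $\Delta_{ii}\le0$ for $i\le p$.

**Part (a).** First let $\epsilon=0$, and write $n=(z,s)$. Every word of $x'-x$ has an active letter. By (3),
$$z'=-z+(\text{weight}\ge2),\quad y'=y+(\text{weight}\ge2),\quad s'=\Lambda s+(\text{weight}\ge3). \tag{11}$$
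Moreover, each word of $(z',y')-\Gamma\Phi(z,y)$ has weight at least three, and those of weight three contain $s$ or $\Delta$.

Let $E^0=E_2+E_3+\gamma|s|^2$, with $\gamma$ to be chosen. By Lemma 1, the increment $E^0(x')-E^0(x)$ has weight at least four. Let $I_1(y,n)$ be its part linear in $n$, suppressing the dependence on $\Delta$. We remove this part as follows. Write $n'-n=-\mathcal K(y)n+O(|n|^2)$. By (11) and a Neumann series, $\mathcal K^{-1}$ exists and does not lower weights. Define
$$E=E^0+I_1(y,\mathcal K^{-1}n).$$

The increment of the added term has linear part $-I_1$. Its other words have weight at least five, because the leading part of (11) is linear. Since $E^0=O(|x|^2)$, we have $I_1(0,n)=0$. So the added term is $O(|n||y|(|y|+|\Delta|))$, and $E\asymp|x|^2\asymp\operatorname{dist}(\cdot,\mathcal B)^2$.

Every word of $E(x')-E(x)$ now has at least two active letters. The words of weight four fall into four groups.

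1. Words without $s$ or $\Delta$ sum to at most $-c\mathcal D_0$, by Lemma 1.
2. Words with two $s$-letters sum to $\gamma(|\Lambda s|^2-|s|^2)\le-c\gamma|s|^2$.
3. Words with one $s$-letter contain a $z$-letter and one more letter. They sum to at most $C|s|\mathcal D_0^{1/2}$, with $C$ independent of $\gamma$.
4. Words with $\Delta$ contain two $z$-letters. They come from $L|z|^2$ and the linear step $z'_{ij}=(1-\eta\lambda_{ij})z_{ij}$. By (1), they sum to
$$4L(L-1)\sum_{i,j\le p}(\Delta_{ii}+\Delta_{jj})z_{ij}^2=-4L(L-1)\big(|\beta z|^2+|z\beta|^2\big).$$

For large $\gamma$, the total is at most $-c\mathcal D$. Lemma 2 absorbs the words of higher weight. Thus $E(x')-E(x)\le-c\mathcal D$ for small $x$ and $\Delta$.

Now keep the same $E$ and vary $\eta$. At a minimum, the part of the increment linear in $R$ is $-\eta\langle\nabla E,J^\top R\rangle$, where $J$ is the derivative of $W_{L:1}$ at that minimum. It vanishes for $\eta=2/L$. Therefore
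$$J\nabla E=0\quad\text{at every nearby minimum}, \tag{12}$$
and the linear part vanishes for every $\eta$. The $\eta$-derivative of the increment is then $O(|R|^2)$, which gives
$$E(x')-E(x)\le C\epsilon f-c\mathcal D .$$

Finally, every word of $R-Lz-s$ has length at least two and an active letter, so $|R-Lz|^2\le C\mathcal D$. Also, $1-\sigma_i\le L|\Delta_{ii}|$ for $i\le p$. Hence $f^2+w\le C\mathcal D$, which proves (5).

**Part (b).** By Young's inequality, (5) implies
$$E(\Theta')\le E(\Theta)+C\epsilon^2-c(f^2+w).$$
If $\delta^2$ and $\epsilon^2T$ are small enough, induction keeps the iterates in the domain of (5) up to time $T$. Summing over $t$ gives both claims.

**Part (c).** We first show that
$$\langle\nabla E,\Theta\rangle\ge cE-C|R|. \tag{13}$$
By (12), $\nabla E$ is tangent to the manifold $\mathcal M$ of minima. On $\mathcal M$, the left side of (13) therefore equals $\frac12\langle\nabla_{\mathcal M}E,\nabla_{\mathcal M}|\Theta|^2\rangle$. Both gradients vanish on $\mathcal B$.

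For $\Delta=0$, expanding $W_\ell=e^{y_\ell}De^{-y_{\ell-1}}$ gives $|\Theta|^2=|\Theta_0|^2+2|m|^2+O(|y|^3)$ on $\mathcal M$, while $E=2|m|^2+O(|y|^3)$. So the left side of (13) is $8|m|^2+O(|y|^3)$. By continuity of its Hessian, it is at least $c|y|^2$ on $\mathcal M$ for all small $\Delta$. Moving off $\mathcal M$ changes both sides by $O(|R|)$, which proves (13).

Weight decay changes $E(\Theta')$ by $-\omega\langle\nabla E(\Theta),\Theta\rangle+O(\omega|R|+\omega^2)$. Young's inequality bounds $C\omega|R|$ by a small multiple of $f^2$ plus $C\omega^{4/3}$, and $\omega^{4/3}\le\epsilon^2$. Hence
$$E(\Theta')\le(1-c\omega)E(\Theta)+C\epsilon^2-c(f^2+w).$$
If $\omega$ is at least a large multiple of $\epsilon^2$, a fixed small sublevel set of $E$ is forward invariant. Summing over $t$ gives (6) for all $T$. ∎

### B.4 Proofs for Divergence

The notation in this section is independent of B.1–B.3. Multiply the weights by $\sqrt\eta$. The learning rate becomes $1$ and the target becomes $M=\eta M_\star$, with top singular value $\sigma=1+\epsilon$. Put
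$$X=\tfrac12(W_2+W_1^\top),\qquad Y=\tfrac12(W_2-W_1^\top).$$
With $P=M-XX^\top+YY^\top$ and $N=XY^\top-YX^\top$, GD reads
$$X'=X+PX-NY,\qquad Y'=Y-PY+NX. \tag{14}$$
Block-diagonal weights evolve block by block. On a $2\times2$ block where $M=\sigma I$, the form $X=xI$, $Y=y(e_1e_2^\top-e_2e_1^\top)$ is preserved, and
$$x'=(\sigma-e)x,\qquad y'=-(\sigma+e)y,\qquad e=x^2+y^2-1. \tag{15}$$

#### B.4.1 Supporting Lemmas

Define $b>0$ by $b^2=(\sigma^2-1)/(2\sigma-1)$. For $0<\epsilon\le0.12$, we have $b^2\ge1.7\epsilon$ and $b<0.46$.

**Lemma 3 (Planar Escape).** *If $0\le e_0\le b$ and $0<|y_0|\le|x_0|$, then $|y_t|\to\infty$ under (15). Moreover, $y_t^2\ge3$ for some $t\le C\epsilon^{-3/2}(1+\log|x_0/y_0|)$.*

*Proof.* Let $s=y^2/(x^2+y^2)$. Then
$$e'=\varphi(e)+4\sigma s\,e(1+e),\qquad \varphi(e)=-e+\epsilon^2e+(2\sigma-1)(b^2-e^2)+e^3 .$$
For $e\ge0$, the value of $e'$ is nondecreasing in $s$. At $s=\frac14$ it equals
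$$\sigma^2-1+\epsilon e(\sigma-e)+e^3>0. \tag{16}$$
When $e\ge0$ we also have $s'\ge s$ and $|y'|\ge\sigma|y|$. So the region $\Omega=\{e\ge0,\ s\ge\frac14\}$ is invariant. In it, $|y|\ge\frac12$ grows by a factor of at least $\sigma$ per step. It remains to bound the time needed to reach $\Omega$.

Call a state *good* if $0\le e\le b$, and consider a good state outside $\Omega$. By (16) and the formula for $\varphi$,
$$e'\le b\big((2\sigma-1)b+\epsilon\sigma+b^2\big)<b,\qquad e+e'\ge b^2-e^2+e^3\ge b^3. \tag{17}$$
So either the next state is good, or $e'=-a$ with $0<a<e$. In the second case, we claim that the state after it is good.

For the upper bound, $e''\le\varphi(-a)$ gives
$$b-e''\ge(b-a)\big(1-(2\sigma-1)(a+b)\big)+a^3 .$$
If $a\le\frac13$, both terms are nonnegative. Otherwise the first is above $-0.02$ and the second is above $0.03$.

For the lower bound, put $k=\sigma^2-2\sigma(x^2-y^2)$. Then
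$$e'=\sigma^2-1+ek+e^2+e^3,\qquad k'=(\sigma^2+e^2)k+\sigma^2(4e+3e^2+1-\sigma^2).$$
Since $\sigma^2-1\ge b^2\ge e^2$, the first identity gives $k\le-a/e-2e-e^2$. The second then gives $k'\le\sigma^2(2e+e^2-a/e)$. Maximizing over $a$,
$$ak'\le\sigma^2e^3(1+e/2)^2<b^2 .$$
Hence $e''=\sigma^2-1-ak'+a^2-a^3>0$, which proves the claim.

While $|e|\le b$, each step adds $2\operatorname{artanh}(e/\sigma)$ to $\log|y/x|$. By (17), the two steps starting from a good state outside $\Omega$ add at least $2b^3/\sigma>b^3$. Until $\Omega$ is reached, we can therefore cut time into blocks that start at good states:

- If the state two steps later is good, take a block of length two.
- Otherwise the intermediate state was good. Take a block of length three, whose first step adds a nonnegative amount.

Each block adds at least $b^3$ to $\log|y/x|$. A good state with $|y|\ge|x|$ lies in $\Omega$, so $\Omega$ is reached within $3b^{-3}\log|x_0/y_0|+3$ steps. A further $O(1/\epsilon)$ steps give $y^2\ge3$. ∎

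**Lemma 4 (An Open Escape Region).** *Let the learning rate be $1$ and let $\|M\|\le2$. Put $r=\|R\|$ and $n=\|W_1\|^2+\|W_2\|^2$. If $r>10$ and $n<r^2/4$ at some step, then $r\to\infty$.*

*Proof.* We have
$$R'=R-RW_1^\top W_1-W_2W_2^\top R+R(R+M)^\top R.$$
So $r'\ge r^3-2r^2-nr-r>r^3/2$. Also, $n'\le(1+r)^2n<r^6/16<r'^2/4$. The claim follows by induction. ∎

Call weights *planar* if, after an orthogonal change of basis in the leading block, they are block diagonal, with $2\times2$ blocks as in (15) and $1\times1$ blocks on which $Y=0$. Such weights satisfy $n=2\|W_2W_1\|\le2(r+2)$. Every unbounded planar orbit therefore enters the open region of Lemma 4.

#### B.4.2 Proof of Theorem 3

**Part (a).** The weights are planar, with $x_0=\sqrt\sigma$ and $y_0=\delta\sqrt\sigma$ in the first block. Thus $0<e_0\le2.12\epsilon\le b$, and Lemma 3 applies. Once $y^2\ge3$, the original loss is at least $\frac12(3/\sigma-1)^2>1$.

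**Part (b), Step 1: The unperturbed orbit.** For $\delta=0$ we have $Y=0$, and $X$ is diagonal with entries following $x'=x(1+M_{jj}-x^2)$. A positive two-period orbit of this map must satisfy $x_+x_-=1$ and $x_+^2+x_-^2=1+M_{jj}$.

For $j\le p$, we use Theorem 2 of Chen and Bruna (2023). It states that for $1<\sigma<\sqrt{4.5}-1\approx1.121$, almost every point of $(0,\sqrt\sigma)$ converges to the two-period orbit $\{x_+,x_-\}$. The number $e_+=x_+^2-1>0$ solves $e_+^2=\epsilon(1+e_+)$. Hence $e_+<\frac12$ and $e_+^2<1.5\epsilon<b^2$.

For $j>p$, we have $M_{jj}<1$. The map then sends $[0,\sqrt{1+M_{jj}}]$ into itself, preserves the interior, and has no two-period orbit. Every orbit of a continuous interval map without two-period orbits converges (Coppel, 1955). Since $0$ is repelling when $M_{jj}>0$, the limit is $\sqrt{M_{jj}}$.

**Step 2: Multipliers.** Along this orbit, the linearization of (14) splits into $X$ and $Y$ parts, and then by index pairs. On the leading block, where $X=xI$, it is scalar on each of four subspaces.

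| Perturbation | One-step factor | Two-step multiplier on the cycle |
|---|---|---|
| $X$ symmetric | $1+\sigma-3x^2$ | $9-2(1+\sigma)^2\in(0,1)$ |
| $X$ skew | $1+\sigma-x^2$ | $1$ |
| $Y$ symmetric | $1-\sigma+x^2$ | $3-2\sigma\in(0,1)$ |
| $Y$ skew | $1-\sigma-x^2$ | $\mu:=1+2\sigma\epsilon>1$ |

We check that all remaining multipliers have modulus below $\mu$. For $i,j>p$, they are $1$ and $(1-M_{ii}-M_{jj})^2\le1$. For $i\le p<j$, put $u=\sqrt{M_{jj}}$. The entries $(i,j)$ and $(j,i)$ of $X$, and those of $Y$, evolve respectively by
$$\begin{pmatrix}1+\sigma-x^2-u^2&-xu\\-xu&1-x^2\end{pmatrix},\qquad \begin{pmatrix}1-\sigma+x^2-u^2&xu\\xu&1-x^2\end{pmatrix}.$$
The first matrix maps $(x,-u)$ to $(x',-u)$. Its two-step multipliers are therefore $1$ and the two-step determinant, which is $1-(1+u^2)(\sigma-u^2)\in(-1,1)$.

The second matrix is the source of the rotational edge of Hofmann (2026). Put $g=2-\sigma-u^2\in(-\epsilon,1)$. The two-step characteristic polynomial $\chi$ satisfies
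$$\chi(0)=1-g(1+\sigma-g)\in(-0.13,\mu),\qquad \chi(1)=2\epsilon(\sigma+u^2)\in(0,0.51).$$
Hence $\chi(-1)=2+2\chi(0)-\chi(1)>0$. The roots are thus complex conjugates, or both in $(-1,1)$, or both real of modulus above $1$. Their product is below $\mu$, so in each case both have modulus below $\mu$.

**Step 3: Leaving the cycle.** Let $\theta_n$ be the unperturbed orbit of the two-step map, and let $A_n$ be the derivative at $\theta_n$. Let $\mathcal U$ be the space of skew perturbations of the leading block of $Y$. Each $A_n$ preserves $\mathcal U$ and $\mathcal U^\perp$. On $\mathcal U$ it is a positive scalar, which converges to $\mu$ exponentially fast by the first row of the table. By Step 2, there is $\mu_0\in(1,\mu)$ such that products of $k$ consecutive $A_n$ have size $\asymp\mu^k$ on $\mathcal U$ and $O(\mu_0^k)$ on $\mathcal U^\perp$.

Split the rescaled perturbation as $\Xi=\Xi^u+\Xi^\perp$. The hypothesis says that $\Xi^u\ne0$. Let $\theta_n^1$ and $\theta_n^2$ be the orbits from $\theta_0+\delta\Xi$ and $\theta_0+\delta\Xi^u$. Fix a small $\varrho>0$, and let $n_\delta$ be the last $n$ with $\delta\mu^n\le\varrho$. By variation of constants and induction, both orbits differ from their linear approximations by $O((\delta\mu^n)^2)$ for $n\le n_\delta$.

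Their difference $d_n$ satisfies $d_{n+1}=A_nd_n+O(\delta\mu^n|d_n|)$ with $d_0=\delta\Xi^\perp$. Therefore
$$|d_n|\le C\delta\mu_0^n+C\delta\mu^n\sum_{k<n}|d_k| .$$
Sum over $n\le n_\delta$ and absorb the last term, which is possible for small $\varrho$. This gives $|d_{n_\delta}|\le C\delta\mu_0^{n_\delta}$, which tends to $0$ as $\delta\to0$.

The orbit $\theta^2_n$ is planar in a basis that brings the skew matrix $\Xi^u$ to normal form. At time $n_\delta$, in a block where $\Xi^u\neq0$, it has $|y|\asymp\varrho$, and $x$ is within $O(\varrho)+o(1)$ of $x_+$ or $x_-$. Hence every limit point of the bounded family $\theta^1_{n_\delta}$ is planar. Since $0<e_+<b$, it has a block to which Lemma 3 applies after at most one step.

All these limit points therefore eventually enter the region of Lemma 4. The set of points with this property is open, so it contains $\theta^1_{n_\delta}$ for all small $\delta$.

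**Part (c).** In both (a) and (b), the orbit enters the open region of Lemma 4 after finitely many steps. This is an open condition on the initialization, the learning rate and the target. ∎
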